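# Controllability of Linear Positive Systems: Undecidability for Ball and Ellipsoid Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a discrete-time linear positive system at rest can be steered by nonnegative inputs to every state of a given target set. The problem is shown to be undecidable, both for reaching the states in finite time and for approaching them in the limit. This holds for one fixed single-input system with strictly positive rational matrices when the target ranges over rational ellipsoids. It also holds for one fixed Euclidean ball when the system varies. The dimension is fixed but large. Polytopic targets behave differently. For irreducible rational systems their controllability in the limit is decidable, whether or not the controllable subset is polyhedral. Finite-time controllability of a single state is at least as hard as the Positivity Problem for linear recurrences.

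*Keywords:* Linear positive systems, Controllability, Non-polyhedral cones, Undecidability

## 1. Introduction

In this paper, we show that no algorithm can decide whether a linear positive system is controllable to a given ball. The result holds for systems with a single input, a strictly positive system matrix, and a controllability matrix of full rank.

Positive systems describe quantities that cannot become negative, such as concentrations, populations and flows [2]. Their classical controllability theory asks that the whole positive orthant be reachable, which forces a very special zero pattern on the system [2, 3]. Zeinaly, van Schuppen and De Schutter [1] therefore proposed a different basic question: *is a prescribed target set contained in the cone $\operatorname{cone}(b,Ab,A^2b,\dots)$ of reachable states, or in its closure?* They answered it by linear programming when both the target and the cone are polyhedral. Spectral conditions for polyhedrality of the cone are given in [1, 4, 5]. For a round target, [1] suggests a polyhedral outer approximation, which gives only a sufficient condition. The simplest round target is a ball, which expresses that a set point must stay reachable under every perturbation of a given size.

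Several related decision problems have been studied. Fijalkow et al. [6] proved that point-to-point reachability is undecidable when the input set is a finite union of affine subspaces. For convex polytopic input sets they proved hardness for the Positivity Problem, whose decidability is, to our knowledge, still open [7]. Akshay et al. [8] asked whether a ball lies in the cone of nonnegative solutions of a recurrence, which is dual to the cone considered here. They obtained number-theoretic hardness, but not undecidability. Hilbert's tenth problem has been encoded in equations among several recurrences [10], and in repeated visits to a hyperplane from an algebraic initial set [9]. These undecidability results rely on non-convex conditions. In our problem the input set is a half-line, and both the reachable set and the target are convex.

Three devices in our proofs have precedents. Repeated eigenvalues generate polynomials in the time variable, as in [9, 10]. Integers are represented by points of a parabola, and a constraint is activated at one such point through the tangent there; compare Monniaux [11, 12]. A dominant rank-one term makes a matrix positive, as in reductions from recurrences to Markov chains [13].

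We first show, in Proposition 1, that a wide class of cones can be realized with exponentially small errors as projections of controllable subsets. Theorem 1 then identifies controllability of certain ellipsoids with nonnegativity of polynomials on $\mathbb Z^r$, and Theorem 2 deduces undecidability. Theorems 3 and 4 treat polytopes and single states. Section 2 formulates the problems and Section 3 fixes notation. The construction occupies Section 4, and the theorems are proved in Section 5.

## 2. Problem Formulation

### 2.1. The polyhedral case

Consider the system
$$\mathbf x(t+1)=A\mathbf x(t)+b\,u(t),\qquad \mathbf x(0)=0,\qquad u(t)\ge 0,$$
with $A\in\mathbb R_+^{n\times n}$ and $b\in\mathbb R^n_+$. Following [1], its finite and infinite controllable subsets are
$$\mathrm{Conset}_{\mathrm f}(A,b)=\operatorname{cone}(b,Ab,A^2b,\dots),\qquad \mathrm{Conset}_\infty(A,b)=\overline{\mathrm{Conset}_{\mathrm f}(A,b)}.$$
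Here $\operatorname{cone}$ denotes the set of finite nonnegative combinations.

**Definition 1.** A target set is *controllable in finite time* if it is contained in $\mathrm{Conset}_{\mathrm f}(A,b)$. It is *almost controllable* if it is contained in $\mathrm{Conset}_\infty(A,b)$.

The time may depend on the target state. Unlike [1], we let the second notion include the first.

If finitely many algebraic generators of the controllable subset are known, then containment of any semialgebraic target can be decided by quantifier elimination. In general there are infinitely many facets. The following example shows how a quadratic inequality can then detect an integer.

**Example 1.** Let $0<\theta<1$, $A=\operatorname{diag}(1,\theta,\theta^2)$ and $b=(1,1+\theta,\theta)^{\mathrm T}$. The functional $(y,-x,1)$ is nonnegative on the controllable subset if and only if
$$y-(\theta^l+\theta^{l+1})x+\theta^{2l+1}\ge0\qquad\text{for all } l\ge0.$$
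For $0<x\le1$, this says that $(x,y)$ lies on or above the polygonal line through the points $(\theta^k,\theta^{2k})$. Hence $y\ge x^2$, and equality forces $x=\theta^k$ for an integer $k$.

### 2.2. The questions of this paper

We make no polyhedrality assumption and consider the following problems for rational data.

1. Decide whether a ball or an ellipsoid is controllable, in either sense.
2. Decide whether a polytope is almost controllable.
3. Decide whether a single state is controllable in finite time.

## 3. Concepts and Notation

We write $\mathbb N=\{0,1,\dots\}$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, the closed unit ball of $\mathbb R^n$ by $\mathbb B_n$, and the spectral radius by $\rho(A)$. The dual of a convex cone $G$ is
$$G^*=\{f:\langle f,v\rangle\ge0\text{ for all }v\in G\}.$$
If $G$ is closed, a set lies in $G$ if and only if every $f\in G^*$ is nonnegative on it.

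For a polynomial $F$, the sum of the absolute values of its coefficients is $\|F\|_1$. A polynomial $P(\zeta)=\sum_iP_i\zeta^i$ acts on a sequence $\gamma$ by $(P\gamma)_t=\sum_iP_i\gamma_{t+i}$. It *annihilates* $\gamma$ if $P\gamma=0$.

The *Positivity Problem* asks whether all terms of an integer sequence are nonnegative. The sequence is given by its initial terms and a monic annihilating integer polynomial with nonzero constant term.

**Definition 2.** A pair $(A,b)$ of dimension $n$ is *admissible* if all entries of $A$ and $b$ are rational and strictly positive, $\rho(A)=1$, and $[b\ Ab\ \cdots\ A^{n-1}b]$ has rank $n$.

Admissible pairs satisfy the standing assumptions of [1]. By the Perron–Frobenius theorem, $A^kb$ converges for such a pair.

## 4. Construction of the Controllable Subsets

### 4.1. Projections of Controllable Subsets

A controllable subset is $A$-invariant, which restricts its shape. Its projections along faces are much less restricted.

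**Proposition 1.** *Let $\beta_1,\dots,\beta_N$ be a basis of $\mathbb Q^N$ and let $m\ge2$. Put*
$$n=(N+1)m,\qquad Z=\{0,\dots,n-1\}\setminus\{m-1,2m-1,\dots,Nm-1\}.$$
*There is a rational $\delta\in(0,1)$ with the following property.*

*Let $P$ be a monic rational polynomial of degree $m$ with $P(1)=0$ and $P(0)\ne0$. Assume that all coefficients of $P(\zeta)-(\zeta^m-\zeta^{m-1})$ have modulus at most $\delta^m$. Let $(\gamma_t)_{t\ge1}$ be a sequence in $\mathbb Q^N$ annihilated by $P$, and let $\sigma\in(0,1)$ be rational. Then there are an admissible pair $(A,b)$ of dimension $n$ and a matrix $C\in\mathbb Q^{N\times n}$ with $CC^{\mathrm T}=I$ such that:*

*(a) the vectors $A^kb$, $k\in Z$, form a basis of $\ker C$;*

*(b) $CA^{jm-1}b$ is a positive multiple of $\beta_j$ for $j=1,\dots,N$;*

*(c) $\|CA^{n-1+t}b-\gamma_t\|\le\sigma^t$ for all $t\ge1$.*

*The number $\delta$ and the triple $(A,b,C)$ can be computed from the data.*

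The proof is given in Appendix A. Because of the errors in (c), the cone constructed next must tolerate small perturbations of its generators.

### 4.2. A Cone That Encodes Integer Points

Fix integers $r,d\ge1$. Below, $j$ ranges over $0,\dots,r$, and $\alpha$ ranges over the multi-indices in $\mathbb N^{r+1}$ with $|\alpha|\le d$. The $j$-th unit multi-index is $1_j$. Let $\mathbb R^N$ be the space of vectors
$$f=\big(c,\ a,\ w,\ (x_j),\ (y_j),\ (z_\alpha)\big),\qquad\text{and put}\qquad \lambda=w+\tfrac12\sum_jy_j .$$
Write $e_\xi$ for the unit vector of a coordinate $\xi$. As the basis $\beta_1,\dots,\beta_N$ take $e_c$, $e_a$, and $e_a+e_\xi$ for each remaining coordinate $\xi$.

Let $\theta\in(0,\frac12]$ be rational and let $L$ be a positive integer. Consider the following families of linear forms in $f$, each indexed by an integer $l\ge1$:
$$
\begin{aligned}
&\text{(F1)}\quad c\pm\theta^{\nu l}\xi+2\theta^{12l}a, &&(\xi,\nu)\in\{(w,6),(x_j,5),(y_j,4),(z_\alpha,4)\};\\
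&\text{(F2)}\quad c+\theta^l\psi, &&\psi\in\{a-Lc,\ \lambda,\ x_j,\ z_0,\ y_j\pm z_\alpha\};\\
&\text{(F3)}\quad c-(1+\theta^6)\theta^{6l}\lambda+2\theta^{12l+6}a-\theta^{3l}c;\\
&\text{(F4)}\quad c+\theta^l\big[y_j-(\theta^l+\theta^{l+1})x_j+\theta^{2l+1}\lambda\big];\\
&\text{(F5)}\quad c+\theta^l\big[y_j-2\theta^lx_j+\theta^{2l}\lambda\pm l^d(z_{\alpha+1_j}-l z_\alpha)\big], &&|\alpha|<d.
\end{aligned}
$$
Families (F1) and (F2) control sizes and signs, and (F3) supplies a margin that absorbs errors. The chords (F4) select integers $k_j$ as in Example 1. The tangents (F5) then force $z_\alpha$ to be close to $k^\alpha z_0$.

Each choice of indices and signs gives one family. Their number $q$ depends only on $r$ and $d$. Denote the forms by $\Lambda_{i,l}$, $1\le i\le q$, and interleave them into one sequence of vectors by
$$\langle f,\gamma_{q(l-1)+i}\rangle=\Lambda_{i,l}(f)+\theta^{16l}a. \tag{1}$$
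Put $\sigma=\theta^{22}/(4N)$. Let $\tilde\gamma_t$ be *any* vectors with $\|\tilde\gamma_t-\gamma_t\|\le\sigma^t$, and set
$$G=\operatorname{cone}(\beta_1,\dots,\beta_N,\tilde\gamma_1,\tilde\gamma_2,\dots).$$
The generator belonging to $\Lambda_{i,l}$ is thus perturbed by at most $\sigma^l$.

Let $F$ be a real polynomial in $r$ variables of degree at most $d$, with $\|F\|_1\le1$. Define
$$\Phi(k_0,\dots,k_r)=\frac{F(k_1-k_0,\dots,k_r-k_0)}{2^{d+2}d}=\sum_\alpha\phi_\alpha k^\alpha .$$
Then $\sum_\alpha|\phi_\alpha|\le1/(4d)$. Regard $\phi=(\phi_\alpha)$ as a vector of $\mathbb R^N$ supported on the $z$-coordinates, and write $\varphi=\langle\phi,f\rangle$. Consider the ellipsoid
$$\mathcal E'_F=e_c+e_a+(I-\phi e_w^{\mathrm T})\mathbb B_N .$$
The minimum of $\langle f,\cdot\rangle$ over $\mathcal E'_F$ is $c+a-\|f-\varphi e_w\|$. Every $f\in G^*$ has $c,a\ge0$. For such $f$, the minimum is therefore nonnegative if and only if
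$$E(f):=2ac-(w-\varphi)^2-\|x\|^2-\|y\|^2-\|z\|^2\ \ge\ 0. \tag{2}$$
When $c=1$ and $\lambda>0$, put $\Delta_j=y_j-x_j^2/\lambda$. Substituting $w=\lambda-\frac12\sum_j y_j$ gives
$$E(f)=(2a-\lambda^2)+\lambda\Big(\sum_j\Delta_j+2\varphi\Big)-\Big[\Big(\tfrac12\sum_jy_j+\varphi\Big)^2+\|y\|^2+\|z\|^2\Big]. \tag{3}$$

**Lemma 1.** *For every $L$, the cone $G$ is closed, and some linear functional is at least $1$ on all the vectors $\beta_i$ and $\tilde\gamma_t$. If $F$ is negative at a point of $\mathbb Z^r$, then $\mathcal E'_F\not\subseteq G$.*

**Proof.** Fix $\mu\in\mathbb N^{r+1}$. For a large integer $K$, put $X=\theta^{-K}$ and $k_j=K+\mu_j$. Define $f$ by
$$c=1,\quad 2a=X^{12}+\theta^{-6}X^9,\quad \lambda=X^6,\quad x_j=X^6\theta^{k_j},\quad y_j=X^6\theta^{2k_j},\quad z_\alpha=X^{7/2}k^\alpha,$$
where the value of $\lambda$ determines $w$. We check that all $\Lambda_{i,l}(f)$ are nonnegative once $K$ is large. Write $\tau=\theta^lX$.

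(F1) We have $|\xi|\le X^\nu$, so the form is at least $1-\tau^\nu+\tau^{12}\ge0$.

(F2) Every $\psi$ is nonnegative. In particular, $y_j=\theta^{2\mu_j}X^4$ exceeds every $z_\alpha$.

(F3) The form equals $(1-\tau^6)(1-\theta^6\tau^6)+\theta^{3l}(\tau^9-1)$. For $l\le K$ both terms are nonnegative, because $\tau\in\{1,\theta^{-1},\theta^{-2},\dots\}$. For $l>K$ the first term is at least $(1-\theta^6)^2\ge\theta^{3l}$.

(F4) The bracket equals $X^6(\theta^{k_j}-\theta^l)(\theta^{k_j}-\theta^{l+1})\ge0$.

(F5) The bracket equals
$$X^6(\theta^{k_j}-\theta^l)^2\pm l^d(k_j-l)z_\alpha .$$
It vanishes for $l=k_j$. Otherwise its first term is at least $y_j/4$. For $l\le5K$ the second term is $O(K^{2d}X^{7/2})$, which is smaller. For $l>5K$ its modulus is at most $l^{2d}X^{7/2}\le l^{2d}\theta^{-0.7l}\le\theta^{-l}$, so it is absorbed by $c=1$.

For large $K$ we also have $\|f\|\le2a$. By (1), the value of $f$ on the generator belonging to $\Lambda_{i,l}$ is at least $\theta^{16l}a-2\sigma^la>0$. Clearly $f$ is also strictly positive on every $\beta_i$.

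The set $\Gamma$ of all generators is compact, since $\tilde\gamma_t\to e_c=\beta_1$. Hence a multiple of $f$ is at least $1$ on $\Gamma$. Thus $\operatorname{conv}\Gamma$ is compact and avoids the origin, and $G$ is closed.

If $F$ is negative at an integer point, choose $\mu$ with $\Phi(\mu)<0$. We have $\Phi(k)=\Phi(\mu)$ and $\Delta_j=0$, so (3) gives
$$E(f)=\theta^{-6}X^9+2\Phi(\mu)X^{19/2}+O(X^8).$$
This is negative for large $K$. Since $f\in G^*$, it follows that $\mathcal E'_F\not\subseteq G$. ∎

**Lemma 2.** *There is an $L$, depending only on $r$, $d$ and $\theta$, such that $\mathcal E'_F\subseteq G$ whenever $F\ge0$ on $\mathbb Z^r$.*

**Proof.** Since $G$ is closed, it suffices to prove (2) for every $f\in G^*$. Adding a small multiple of the functional of Lemma 1 makes $c$ positive. By continuity and homogeneity we may therefore assume $c=1$. All implied constants below depend only on $r$, $d$ and $\theta$.

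*Step 1: removing the perturbation.* By (F1) with $l=1$, each coordinate of $f$ has modulus at most $\theta^{-6}(1+a+\sigma\|f\|)$. The choice of $\sigma$ gives $\|f\|\le2N\theta^{-6}(1+a)$, and so $\sigma^l\|f\|\le\theta^{16l}(1+a)$. By (1),
$$\Lambda_{i,l}(f)\ge-2\theta^{16l}(1+a)\qquad\text{for all }i,l. \tag{4}$$
Taking (F2) with $\psi=a-Lc$ and $l=1$ yields $a\ge\theta L-2$. Thus $X:=(2a)^{1/12}$ can be made as large as needed by the choice of $L$. We shall use (4) only when $\theta^l=O(1/X)$, and it then reads $\Lambda_{i,l}(f)\ge-O(X^{-4})$.

*Step 2: sizes.* Choose $l$ with $\theta/X<\theta^l\le1/X$. Then (F1) and (F2) give
$$w=O(X^6),\qquad x_j=O(X^5),\qquad y_j,z_\alpha=O(X^4), \tag{5}$$
$$\lambda,\ x_j,\ z_0,\ y_j-|z_\alpha|\ \ge\ -O(X). \tag{6}$$
If $\lambda\le X^6/2$, then $|\lambda|\le X^6/2$ by (6), and $E(f)=X^{12}-\lambda^2+O(X^{10})>0$. We may therefore assume $X^6/2<\lambda=O(X^6)$.

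*Step 3: the margin.* Choose $l$ with $\theta^{6l+6}\lambda<1\le\theta^{6l}\lambda$. Then $\theta^l$ lies between two positive constant multiples of $1/X$. The form (F3) equals
$$(1-\theta^{6l}\lambda)(1-\theta^{6l+6}\lambda)+\theta^{12l+6}(2a-\lambda^2)-\theta^{3l},$$
and its first term is nonpositive. Hence $\theta^{12l+6}(2a-\lambda^2)\ge\theta^{3l}-O(X^{-4})$. For a constant $\kappa>0$ this gives
$$2a-\lambda^2\ge\kappa X^9. \tag{7}$$

*Step 4: selecting integers.* Put $t_j=x_j/\lambda=O(1/X)$. Suppose first that $t_j<X^{-2}$. Then $|x_j|=O(X^4)$ by (6), so $x_j^2/\lambda=O(X^2)$. Using (6) again,
$$\Delta_j\ge\max_\alpha|z_\alpha|-O(X^2)\ge2|\varphi|-O(X^2). \tag{8}$$

Suppose next that $t_j\ge X^{-2}$. Choose $l$ with $\theta^{l+1}<t_j\le\theta^l$. Then $l\ge1$, $\theta^l=O(1/X)$ and $\theta^{-l}\le X^2$. Let $k_j\in\{l,l+1\}$ minimize $|t_j-\theta^{k_j}|$, and put
$$R_j=k_j^d\max_{|\alpha|<d}|z_{\alpha+1_j}-k_jz_\alpha|.$$
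From (F4) at the index $l$ and (F5) at the index $k_j$ we obtain
$$
\begin{aligned}
\Delta_j+\lambda(t_j-\theta^l)(t_j-\theta^{l+1})&\ge-O(X^2),\\
\Delta_j+\lambda(t_j-\theta^{k_j})^2&\ge R_j-O(X^2).
\end{aligned}
$$
By the choice of $k_j$, the two terms displayed with a factor $\lambda$ have a nonpositive sum. Adding the inequalities gives
$$2\Delta_j\ge R_j-O(X^2). \tag{9}$$

*Step 5: evaluating the polynomial.* We claim that
$$\sum_j\Delta_j+2\varphi\ge-O(X^2). \tag{10}$$
By (8) and (9), every $\Delta_j$ is at least $-O(X^2)$. So (10) follows if (8) applies to some $j$.

Otherwise all $k_j$ are defined, and $k_j=O(\log X)$. Write $\alpha=1_{j_1}+\dots+1_{j_s}$ with $k_{j_1}\le\dots\le k_{j_s}$, and put $\alpha^{(i)}=\alpha-1_{j_1}-\dots-1_{j_i}$. Then
$$z_\alpha-k^\alpha z_0=\sum_{i=1}^sk_{j_1}\cdots k_{j_{i-1}}\big(z_{\alpha^{(i-1)}}-k_{j_i}z_{\alpha^{(i)}}\big).$$
Because of the ordering, the $i$-th term has modulus at most $R_{j_i}$. Hence $|z_\alpha-k^\alpha z_0|\le d\max_jR_j$, and
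$$2\varphi\ge2z_0\Phi(k)-\tfrac12\max_jR_j .$$
By hypothesis, $0\le\Phi(k)=O((\log X)^d)$. With (6), this gives $z_0\Phi(k)\ge-O(X^2)$. Now (10) follows from (9).

Finally, inserting (5), (7) and (10) in (3) gives $E(f)\ge\kappa X^9-O(X^8)$. This is positive when $L$ is large enough. ∎

## 5. Characterizations of Controllability

### 5.1. Ellipsoids and Balls

We now transfer the construction to the state space of a positive system.

**Theorem 1.** *Let $r,d\ge1$. There are an admissible pair $(A,b)$ of some dimension $n$, a point $p\in\mathbb Q^n$, and a linear map $F\mapsto D_F$ with rational coefficients, from polynomials in $r$ variables of degree at most $d$ to $n\times n$ matrices, with the following properties. First, $D_F^2=0$ and $D_Fp=0$. Second, whenever $\|F\|_1\le1$, the ellipsoid*
$$\mathcal E_F=p+(I-D_F)\mathbb B_n$$
*lies in $\mathbb R^n_+$, and the following statements are equivalent:*

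*(a) $\mathcal E_F$ is controllable in finite time.*

*(b) $\mathcal E_F$ is almost controllable.*

*(c) $F\ge0$ on $\mathbb Z^r$.*

**Proof.** For fixed $i$, the vector $\gamma_{q(l-1)+i}-e_c$ is a sum of terms $\theta^{\nu l}\pi(l)$, where $1\le\nu\le16$ and $\pi$ is a vector polynomial of degree at most $d+1$. Hence the sequence (1) is annihilated by
$$P(\zeta)=(\zeta-1)\prod_{\nu=1}^{16}(\zeta^q-\theta^\nu)^{d+2}.$$
The degree $m$ of $P$ and the basis $\beta_1,\dots,\beta_N$ do not depend on $\theta$ or $L$. Moreover, $P\to\zeta^m-\zeta^{m-1}$ as $\theta\to0$.

Choose $\theta$ so small that Proposition 1 applies, and then choose $L$ by Lemma 2. Proposition 1 with $\sigma=\theta^{22}/(4N)$ yields $(A,b,C)$. With $\tilde\gamma_t=CA^{n-1+t}b$, we have $C\,\mathrm{Conset}_{\mathrm f}(A,b)=G$. Since $G$ is closed, also $C\,\mathrm{Conset}_\infty(A,b)=G$.

For an integer $M$ to be chosen below, define
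$$g=\sum_{k\in Z}A^kb,\qquad p=C^{\mathrm T}(e_c+e_a)+Mg,\qquad D_F=C^{\mathrm T}\phi\,e_w^{\mathrm T}C .$$
From $CC^{\mathrm T}=I$ and $Cg=0$ we obtain $D_F^2=0$, $D_Fp=0$ and $C\mathcal E_F=\mathcal E'_F$. All the sets $\mathcal E_F-Mg$ lie in one bounded set $Y$ that does not depend on $M$. Since $g$ is strictly positive, $\mathcal E_F\subseteq\mathbb R^n_+$ for large $M$.

(a)⇒(b)⇒(c): The first implication is trivial. If (b) holds, then $\mathcal E'_F\subseteq G$, and Lemma 1 gives (c).

(c)⇒(a): By Lemma 1, there is an $f^\circ$ with $\langle f^\circ,CA^kb\rangle\ge1$ for all $k\in\mathbb N\setminus Z$. Let $\mathbf x\in\mathcal E_F-Mg$. By Lemma 2, $C\mathbf x$ is a finite sum
$$C\mathbf x=\sum_{k\notin Z}u_kCA^kb,\qquad u_k\ge0,$$
and necessarily $\sum_k u_k\le\langle f^\circ,C\mathbf x\rangle$. The sequence $A^kb$ and the set $Y$ are bounded. Therefore $\mathbf x-\sum_k u_kA^kb$ is a vector of $\ker C$ whose norm is bounded independently of $\mathbf x$ and $F$.

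Choose $M$ so large that it bounds the coordinates of all such vectors in the basis $A^kb$, $k\in Z$. Then $\mathbf x+Mg$ is a finite nonnegative combination of the vectors $A^kb$, which proves (a). ∎

The main result now follows from the negative solution of Hilbert's tenth problem, quoted as Theorem 5 in Appendix A.

**Theorem 2.** *There are a dimension $n$, an admissible pair $(A,b)$ and a point $p\in\mathbb Q^n$ such that both problems below are undecidable. This holds for every $\varepsilon>0$, and for either notion of controllability in Definition 1.*

*(a) Given a rational matrix $T$ with $\|T-I\|<\varepsilon$, is the ellipsoid $p+T\mathbb B_n$ controllable for the fixed system $(A,b)$?*

*(b) Given an admissible pair $(A',b')$ within distance $\varepsilon$ of $(A,b)$, is the fixed ball $p+\mathbb B_n$ controllable for $(A',b')$?*

**Proof.** Take $r$ and $d_0$ from Theorem 5, and apply Theorem 1 with $d=2d_0$. Given an integer polynomial $H$ in $r$ variables of degree at most $d_0$, put
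$$F=\tau(H^2-1),\qquad T=I-D_F,\qquad A'=T^{-1}AT,\qquad b'=T^{-1}b .$$
Note that $T^{-1}=I+D_F$. By repeated halving, we can compute a rational $\tau>0$ such that $\|F\|_1\le1$, the pair $(A',b')$ is admissible, and the distance requirements hold.

We have $F\ge0$ on $\mathbb Z^r$ if and only if $H$ has no integer zero. Theorem 1 therefore proves (a). The controllable subsets of $(A',b')$ are the images under $T^{-1}$ of those of $(A,b)$, and $T^{-1}\mathcal E_F=p+\mathbb B_n$. This proves (b). ∎

**Remark 1.** A cone contains a ball if and only if it contains the circular cone generated by that ball. Hence the condition $C_{\mathrm{obj}}\subseteq\mathrm{Conset}_{\mathrm f}$, which is the fourth subproblem of [1, Section 2.2], has no algorithmically checkable characterization. This is so even when $C_{\mathrm{obj}}$ is one fixed ice cream cone.

### 5.2. Polytopes and Single States

For polytopes, the polyhedrality assumption of [1] can be removed from the test for almost controllability. The proof uses the limit vectors that also appear in [1].

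**Theorem 3.** *There is an algorithm that decides whether a rational polytope in $\mathbb R^n_+$ is almost controllable, given a nonzero irreducible rational matrix $A\ge0$ and a rational vector $b\ge0$.*

**Proof.** It suffices to test each vertex $p$, and we may assume $p,b\ne0$. Let $v$ be a strictly positive left Perron vector of $A$. Computing with real algebraic numbers, rescale so that $\rho(A)=1$ and $v^{\mathrm T}b=v^{\mathrm T}p=1$.

Let $h$ be the degree of cyclicity of $A$. The finite set
$$\Omega=\Big\{\lim_{k\to\infty}A^{kh+i}b:\ 0\le i<h\Big\}$$
is computable from the spectral projection of $A^h$ at $1$, and $A\Omega=\Omega$. Measure distances in the norm $\sum_i v_i|\mathbf x_i|$, in which $A$ is nonexpansive. Then $\epsilon_k=\operatorname{dist}(A^kb,\Omega)$ is nonincreasing and tends to $0$.

Put $\Pi_k=\operatorname{conv}(\{b,\dots,A^{k-1}b\}\cup\Omega)$ and $\Pi=\bigcup_k\Pi_k$. The set $\Pi$ is the convex hull of a compact subset of the hyperplane $v^{\mathrm T}\mathbf x=1$. It is therefore compact, and it is the section of $\mathrm{Conset}_\infty(A,b)$ by that hyperplane. Every point of $\Pi$ lies within $\epsilon_k$ of $\Pi_k$.

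For $k=1,2,\dots$, compute $\operatorname{dist}(p,\Pi_k)$ by linear programming. Answer yes if it is zero, and no if it exceeds $\epsilon_k$. Both answers are correct. The first case eventually occurs if $p\in\Pi$, and the second eventually occurs if $p\notin\Pi$. ∎

**Remark 2.** An ellipsoid with nonempty interior fails to be almost controllable exactly when one of its rational points does. By Theorem 3, failure can thus always be certified. Theorem 2 implies that success cannot always be certified, whether by polyhedral outer approximation or by any other effective method.

A finite-time version of Theorem 3 would solve the Positivity Problem.

**Theorem 4.** *From an instance $(s_t)_{t\ge1}$ of the Positivity Problem one can compute an admissible pair $(A,b)$ and a rational state $p\in\mathrm{Conset}_\infty(A,b)$ such that $p\in\mathrm{Conset}_{\mathrm f}(A,b)$ if and only if $s_t<0$ for some $t$.*

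**Proof.** Multiplying the given polynomial by $\zeta-1$, we obtain a monic polynomial $P_0$ with $P_0(0)\neq0$ that annihilates $2s_t+1$. Let its degree be $m-1$. Take $N=2$ and
$$\beta_1=(0,1),\quad\beta_2=(1,1),\quad\gamma_t=\big(1,\theta^t(2s_t+1)\big),\quad P(\zeta)=(\zeta-1)\theta^{m-1}P_0(\zeta/\theta).$$
For small rational $\theta>0$, apply Proposition 1 with $\sigma=\theta/2$. The vector $\tilde\gamma_t=CA^{n-1+t}b$ has a positive first coordinate. Its second coordinate has the sign of the nonzero integer $2s_t+1$.

The limit $b_\infty=\lim_k A^kb$ is rational and computable, and $Cb_\infty=(1,0)$. Put
$$p=b_\infty+\sum_{k\in Z}A^kb\ \in\ \mathrm{Conset}_\infty(A,b).$$

If all $s_t\ge0$, then every nonzero $CA^kb$ has a positive second coordinate. Since $Cp=(1,0)$, we obtain $p\notin\mathrm{Conset}_{\mathrm f}(A,b)$.

Now let $s_t<0$ for some $t$, so that $(1,0)$ is interior to $\operatorname{cone}(\beta_1,\tilde\gamma_t)$. Suppose that $p\notin\mathrm{Conset}_{\mathrm f}(A,b)$. Then some nonzero functional is nonnegative on this convex cone and nonpositive at $p$. It must vanish on $b_\infty$ and on every $A^kb$ with $k\in Z$, so it has the form $f^{\mathrm T}C$. The vector $f\ne0$ is nonnegative on $\operatorname{cone}(\beta_1,\tilde\gamma_t)$ and vanishes at an interior point of it. This is impossible. ∎

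## 6. Conclusion

We have shown that controllability of a linear positive system to a ball or an ellipsoid is undecidable, even with one input and strictly positive matrices. For irreducible systems and almost controllability, the shape of the target makes the difference: polytopes can be decided and balls cannot. In finite time, a single state is already as hard as the Positivity Problem.

Theorem 2 concerns exact containment and does not rule out tests that allow a tolerance. Its dimension is large, and we have not tried to reduce it. The construction also uses repeated eigenvalues. We do not know whether the ball problem is undecidable for diagonalizable matrices, or for a fixed system when only the center of the ball varies. Nor do we know whether the finite-time problem for a single state is equivalent to the Positivity Problem.

## Appendix A. Diophantine Equations and Positive Realization

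We use the Davis–Putnam–Robinson–Matiyasevich theorem in the following form. It follows from a Diophantine representation of the halting set, with each natural unknown written as a sum of four squares.

**Theorem 5** ([14])**.** *There are $r,d_0\ge1$ such that no algorithm decides whether a given integer polynomial in $r$ variables of degree at most $d_0$ has a zero in $\mathbb Z^r$.*

**Proof of Proposition 1.** Put $s=Nm$, so that $n=s+m$. Since $P(0)\ne0$, the sequence $\gamma$ extends to all integer indices and is still annihilated by $P$. Write $\hat\gamma_k=\gamma_{k-n+1}$.

The number $\delta$ is specified in Step 4, in terms of $n$ and the $\beta_j$ only. Let $\varepsilon\in(0,\delta^m]$ be a small rational number. Implied constants may depend on all the data, but not on $\varepsilon$ or on the time index.

*Step 1: a recurrence with many initial zeros.* Divide $\{0,\dots,n-1\}$ into $N+1$ blocks of length $m$, and define weights
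$$\omega_{jm+i}=\delta^{\,i-m+1}\varepsilon^{\,j-N-1},\qquad0\le j\le N,\quad0\le i<m.$$
The ratio $\omega_{k+1}/\omega_k$ equals $\delta$ within a block and $\varepsilon\delta^{1-m}\le\delta$ between blocks. The smallest weight is $\omega_{n-1}=1/\varepsilon$. Put
$$W_{jm-1}=\omega_{jm-1}\beta_j\quad(1\le j\le N),\qquad W_k=0\quad(k\in Z).$$

We seek $Q(\zeta)=\zeta^s+\sum_{k<s}Q_k\zeta^k$ such that $(Q(W-\hat\gamma))_i=0$ for $0\le i<m$. Note that $W_{s+i}=0$ for these $i$. With $Q_k=\xi_k/\omega_k$, the equations read
$$\delta^i\sum_{j=1}^N\xi_{jm-1-i}\,\beta_j-\sum_{k<s}\frac{\xi_k}{\omega_k}\,\hat\gamma_{k+i}=\hat\gamma_{s+i},\qquad0\le i<m .$$
These are $s$ scalar equations in $s$ unknowns. The first sum defines an invertible linear map, because the $\beta_j$ form a basis. The second sum has coefficients $O(\varepsilon)$. For small $\varepsilon$ there is therefore a rational solution with $\xi_k=O(1)$. Thus
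$$Q_k=O(1/\omega_k)=O(\varepsilon)\qquad(k<s). \tag{11}$$

Extend $W$ to all $k\ge0$ so that it is annihilated by the monic polynomial $\chi=PQ$ of degree $n$. Put $\eta=W-\hat\gamma$. The sequence $Q\eta$ is annihilated by $P$, and its first $m$ terms vanish. Hence $Q\eta=0$.

*Step 2: the error.* For $t\ge n$ we have
$$\eta_t=-\sum_{k<s}Q_k\eta_{k'},\qquad k'=k+t-s,\qquad k+m\le k'<t .$$
We prove $\|\eta_t\|\le\sigma^{t-n+1}$ by induction on $t\ge n$. It suffices to show that each term of the sum has norm at most $O(\varepsilon)\,\sigma^{t-n+1-s}$.

If $k'\ge n$, this follows from (11) and the induction hypothesis. If $k'<n$, then $k'$ lies in a later block than $k$, so the term is $O(\omega_{k'}/\omega_k)=O(\varepsilon)$. In this case $t<n+s$, so $\sigma^{t-n+1-s}\ge1$. The induction therefore closes for all sufficiently small $\varepsilon$.

*Step 3: a realization close to rank one.* Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb R^n$, and write $e=e_{n-1}$. Define $b_0=\omega_0e_0$, $C_0e_k=W_k/\omega_k$, and
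$$A_0e_k=\frac{\omega_{k+1}}{\omega_k}e_{k+1}\quad(k<n-1),\qquad A_0e=-\sum_{k<n}\chi_k\frac{\omega_k}{\omega_{n-1}}e_k .$$
Then $A_0^kb_0=\omega_ke_k$ for $k<n$, and $\chi(A_0)b_0=0$. Hence the controllability matrix has rank $n$, and $C_0A_0^kb_0=W_k$ for all $k$. This gives (a), (b) and (c), and these properties are preserved by any change of state coordinates.

To estimate the last column of $A_0$, write
$$\chi=\zeta^sP+P\sum_{k<s}Q_k\zeta^k .$$
By (11) and the monotonicity of the weights, the coefficient of $\zeta^k$ in the second summand is $O(1/\omega_k)$. It contributes $O(1/\omega_{n-1})=O(\varepsilon)$ to the column. The first summand contributes $-P_i\delta^{i-m+1}$ in row $s+i$. This number is within $\delta$ of $1$ for $i=m-1$, and within $\delta$ of $0$ for $i<m-1$. For small $\varepsilon$, every entry of $A_0-ee^{\mathrm T}$ thus has modulus at most $2\delta$.

*Step 4: positivity.* Define $v\in\mathbb Q^n$ by $v_k=\omega_{n-1}/\omega_k$. Since $\chi(1)=0$, we have $v^{\mathrm T}A_0=v^{\mathrm T}$. Also $v^{\mathrm T}e=1$, $v^{\mathrm T}b_0>0$, and the entries of $v-e$ lie in $[0,\delta]$.

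The matrix $A_1=A_0-ev^{\mathrm T}$ satisfies $v^{\mathrm T}A_1=0$ and $\|A_1\|\le3n\delta$. It agrees with $A_0$ on the invariant hyperplane $v^\perp$. Hence $\rho(A_0)=1$ if $3n\delta<1$.

For rational $V\ge1$, put $S=I+(V-1)ev^{\mathrm T}$. Then $S^{-1}=I-(1-1/V)ev^{\mathrm T}$ has norm at most $1+\sqrt n$. Using $C_0e=0$, we find
$$SA_0S^{-1}=ev^{\mathrm T}+A_1S^{-1},\qquad C_0S^{-1}=C_0,\qquad \lim_{V\to\infty}Sb_0/V=(v^{\mathrm T}b_0)\,e .$$

Let $U$ act as the matrix $[\beta_1\ \cdots\ \beta_N]$ on the coordinates $m-1,2m-1,\dots,Nm-1$, and as the identity on the others. Then $Ue=e$ and $e^{\mathrm T}U^{-1}=e^{\mathrm T}$, and $C_0U^{-1}$ is a coordinate projection.

Rational points are dense on the unit sphere, so we may fix a rational unit vector $o$ with strictly positive entries, depending only on $n$. Let $\Theta$ be the rational orthogonal reflection with $\Theta e=o$. Set
$$\Sigma=\Theta US,\qquad A=\Sigma A_0\Sigma^{-1},\qquad b=\Sigma b_0,\qquad C=C_0\Sigma^{-1}=C_0U^{-1}\Theta^{\mathrm T}.$$
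Then $CC^{\mathrm T}=I$ and $\|A-oo^{\mathrm T}\|\le\kappa\delta$, where $\kappa$ depends only on $n$ and the $\beta_j$.

Choose $\delta$ with $3n\delta<1$ and $\kappa\delta<\min_io_i^2$. Then $A$ is strictly positive for every $V\ge1$, and $b$ is strictly positive for large $V$. Thus $(A,b)$ is admissible. All constants above are computable from the data, so $\delta$, $\varepsilon$ and $V$ can be chosen effectively. ∎
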